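# On the stable recovery of convolutional linear networks whose graph is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse convolutional linear network is a directed acyclic graph whose edges carry sparse filters. The known stability guarantees take the graph as given and need signals of length exponential in the depth. We ask whether the input-output map determines the graph as well. We prove that it does when the times at which the edges first influence the output satisfy an additive condition. The graph, the supports and the weights are then stably determined and computable in polynomial time, up to an explicit list of symmetries. This list contains the permutations of the nodes and the transposition of sub-networks. The condition cannot be weakened as a condition on these times, and every graph can meet it with signals of polynomial length. When the times form a Sidon set and the weights are generic, the network is moreover the only one, up to the same symmetries, that computes its output with so few parameters.

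## 1. Introduction

### 1.1 The stability property for an unknown graph

Malgouyres [13] proves that the weights of a sparse convolutional linear network are stably defined when the network passes a test. With all weights set to one, the impulse response must take its values in $\{0,1\}$. Each path of the network then owns one sample of the response. The signals must therefore be at least as long as the number of paths. The graph is fixed in that analysis, and the treatment of the permutations of its nodes is left as an open question.

We ask whether the response reveals the graph itself, including when exponentially many paths share the same sample. The answer depends on the *arrival time* of each filter coefficient, which is the first sample of the response to which it contributes.

**Informal theorem (Recovery of the graph).** *Consider two networks, with possibly different graphs and depths, whose arrival times are separated and whose weights stay away from zero. If both fit the same data well enough, their architectures coincide up to four elementary moves. The distance between their weights is at most proportional to the sum of the two errors.*

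The precise statement is Theorem 1. It comes with three complements.

- **Reconstruction and sharpness.** The network is computable in polynomial time (Theorem 2). Every set of arrival times that is not separated gives a counterexample (Theorem 3).
- **Arbitrary competitors.** For generic weights and a Sidon set of arrival times, the second network only needs to have no more parameters than the first (Theorem 4).
- **Short signals.** Every graph of depth $H$ with $D$ parameters has supports meeting these conditions with signals of length $8HD^3$. Random supports also work at polynomial length (Proposition 3).

### 1.2 Existing results on the recovery of networks

The closest results are those of Malgouyres and Landsberg [14] and Malgouyres [13], who use the test described above on a known graph. The counterexample showing that this test is necessary in [13] has vanishing weights, so it does not conflict with our results.

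The articles [10, 11] study single-channel chains with prescribed filter sizes and strides through polynomial factorization. The article [12] treats two convolution factors under subspace or sparsity constraints. Unknown wirings are learned in [1], for random sparse non-linear generative networks, and in [9], for branching programs labelled by independent linear forms in many variables. Here we observe one polynomial in one variable. A metric graph with rationally independent lengths is recovered from its spectrum in [7]. Our lengths are polynomially bounded integers, so the paths cannot be told apart by their lengths. We know of no earlier guarantee for multi-channel convolutional linear networks whose graph is unknown.

Several ingredients are borrowed:

- Bases of paths appear in [15], and the use of a shortest path through each edge follows Horton [8].
- Reading a response in chronological order is the layer peeling of inverse scattering [4].
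- Transposition is classical for signal flow graphs [17].
- Whitney's theorem [18] is used in [6] to recover a graph from unlabelled generic measurements.
- Our treatment of random supports adapts the isolation lemma [16].

The main new ingredient is Proposition 2. It predicts the total contribution of the overlapping paths without knowing the graph.

### 1.3 The considered networks

An *architecture* is a finite directed acyclic multigraph with a source $s$ and a sink $t\ne s$, together with a *delay* $d_e\in\mathbb Z$ on each edge. The edges are called *taps*, and the nodes other than $s,t$ are *hidden*. A *path* always goes from $s$ to $t$, and every tap and node lies on a path. A *network* also has a non-zero real *weight* $w_e$ on each tap.

A filter with $k$ non-zero coefficients is represented by $k$ parallel taps. The networks of [13] take this form once their leaves, which receive the same signal, are merged.

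For a path $p$, put $d(p)=\sum_{e\in p}d_e$ and $w^p=\prod_{e\in p}w_e$. The network convolves a signal of length $N$ circularly with its *kernel*
$$F(z)=\sum_p w^pz^{d(p)}=\sum_nF_nz^n .$$
We assume throughout that $0\le d(p)<N$ for all paths, so there is no wrap-around.

The *depth* $H$ is the largest number of taps on a path. The *cost*
$$D=\#\{\text{taps}\}-\#\{\text{hidden nodes}\}$$
counts the parameters modulo rescaling. The following *moves* preserve the kernel and the cost.

1. **Permutation.** Rename the nodes and taps.
2. **Rescaling and shift.** At a hidden node, multiply the incoming weights by $\lambda\ne0$ and add an integer to the incoming delays. Do the inverse on the outgoing taps.
3. **Merging.** Remove a hidden node that has a single tap on one side, by composing that tap with each tap on the other side. The inverse operation is also allowed.
4. **Transposition.** A *block* is a sub-network from a node $u$ to a node $v$ whose own hidden nodes touch no other tap. Reverse all its taps and exchange $u$ and $v$ in it.

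Networks, or architectures, are *equivalent* when they are related by moves. Three transpositions exchange two consecutive blocks, so the commutation of filters is included. Transposition can also change the isomorphism type of the graph.

### 1.4 The solutions of the problem

Let $X=(x_i)$ be the inputs and $Y$ the outputs. We consider networks $G,G'$ with kernels $F,F'$ and errors
$$\delta=\|F*X-Y\|,\qquad \eta=\|F'*X-Y\|$$
in Frobenius norm. Put $\sigma_X^2=\min_k\sum_i|\hat x_i(k)|^2$, where $\hat x$ is the unnormalized discrete Fourier transform. We assume $\sigma_X>0$. One sample can suffice, since a Dirac gives $\sigma_X=1$. By Parseval's identity,
$$\max_n|F_n-F'_n|\le\xi:=\frac{\delta+\eta}{\sigma_X}.\tag{1}$$

## 2. Notations and preliminaries on arrival times

An *element* is a tap or a hidden node. We put $\nu_e=1$ for taps and $\nu_e=-1$ for hidden nodes. The *arrival time* of an element is
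$$\tau(e)=\min\{d(p):p\ni e\}.$$
We denote by $T$ the set of arrival times, and put $\Pi_b=\{e:\tau(e)=b\}$. The word "shortest" always refers to the delay.

A *flow* is an integer vector on the taps that is conserved at hidden nodes. We write $f_v$ for the flow through $v$. The *value* of $f$ is its outflow at $s$. The flows form a lattice $\Lambda$ of rank $D$, and the paths are the non-negative flows of value one.

Let $([a])_{a\in T}$ be the canonical basis of $\mathbb Z^T$. The *time* of $q\in\mathbb Z^T$ is $\langle q\rangle=\sum_a a\,q_a$. The *signature* of a flow is
$$\mathbf q(f)=\sum_e\nu_ef_e\,[\tau(e)].$$

Along a path, list the values of $\tau$ on the successive elements, pad with $-\infty$ at both ends, and cut the list into maximal constant runs. The runs that are local maxima are the *peaks*. The local minima between them are the *valleys*.

**Lemma 1 (Signatures).**

1. *We have $\langle\mathbf q(f)\rangle=d(f)$, and the entries of $\mathbf q(f)$ sum to the value of $f$.*
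2. *Peaks begin and end with taps, and valleys with nodes. If $p$ has peaks $a_1,\dots,a_r$ and valleys $b_1,\dots,b_{r-1}$, then*
$$\mathbf q(p)=[a_1]-[b_1]+\dots-[b_{r-1}]+[a_r].$$
3. *The following are equivalent: $r=1$; $p$ is a shortest path through one of its elements; $p$ is not a linear combination of shorter paths.*

*We call such paths* basic. *A basic path has signature $[d(p)]$. The signature of any other path involves only times smaller than $d(p)$.*

*Proof.* For a tap $e$ from $u$ to $v$, we have $\tau(e)=\operatorname{dist}(s,u)+d_e+\operatorname{dist}(v,t)$. For a node, $\tau(v)=\operatorname{dist}(s,v)+\operatorname{dist}(v,t)$. Item 1 follows by conservation.

The time of a tap is at least that of its hidden endpoints. Hence $\tau$ can only increase from a node to a tap, and only decrease from a tap to a node. The sum of $\nu$ over a run is therefore $1$ on a peak, $-1$ on a valley and $0$ otherwise. This gives Item 2.

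It follows that $d(p)\ge\max_i a_i$, with equality exactly when $r=1$. This proves the first equivalence and the last assertions.

A shortest path through $e$ is not a combination of shorter paths, since these avoid $e$. Conversely, $\tau$ is non-decreasing along a shortest prefix and non-increasing along a shortest suffix. So at a node of a valley, neither the prefix nor the suffix of $p$ is shortest. Shortening one, the other, or both gives shorter paths with $p=p_1+p_2-p_0$. ∎

The signature maps $\Lambda$ onto $\mathbb Z^T$, so $|T|\le D$. We call the network **simple** when $|T|=D$. The signature is then an isomorphism. There is a unique basic path $B_a$ of delay $a$ for each $a\in T$, these paths form a basis of $\Lambda$, and shortest prefixes and suffixes are unique.

For a simple network, put $y_a=w^{B_a}$ and $y^q=\prod_a y_a^{q_a}$, so that $w^p=y^{\mathbf q(p)}$.

**Definition 1 (Junction).** In a simple network, a *junction* is a triple $b<a<c$ in $T$ such that $B_a+B_c-B_b$ is a path. Its time is $a+c-b$.

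**Lemma 2 (Intervals).** *In a simple network, let $b<a$ be in $T$. The set $J^b_a=\Pi_b\setminus B_a$ is a non-empty interval of $B_b$ that begins and ends with taps. A triple $b<a<c$ is a junction if and only if $J_a^b\cap J_c^b=\emptyset$.*

*Proof.* The set $\Pi_b$ is the peak of $B_b$. A path contains the endpoints of its taps, so every maximal interval of $J_a^b$ begins and ends with a tap. The number of these intervals is thus
$$\sum_{e\in J_a^b}\nu_e=1-\mathbf q(B_a)_b=1.$$

If $J^b_a$ and $J^b_c$ meet, they share a tap, on which $B_a+B_c-B_b$ equals $-1$. Otherwise a node $v\in\Pi_b$ lies between them, say with $J_a^b$ before $v$. A basic path has a shortest prefix or a shortest suffix at each of its nodes. Hence $B_a$ agrees with $B_b$ after $v$, and $B_c$ agrees with $B_b$ before $v$. Then $B_a+B_c-B_b$ follows $B_a$ up to $v$ and $B_c$ afterwards. ∎

We denote by $\Gamma_b$ the intersection graph of the intervals $(J_a^b)_{a>b}$. Its non-edges are the junctions whose smallest element is $b$.

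**Proposition 1 (Complete invariant).** *The moves preserve simplicity, $T$, the junctions, the $y_a$ and the signatures of the paths. Two simple architectures with the same $T$ and the same junctions are equivalent. The networks are equivalent if they also have the same $y_a$. An equivalent network is computable from these data in polynomial time.*

The proof is in Appendix A. For simple networks with equivalent architectures, we match the paths by their signatures and put
$$\Delta(G,G')=\sum_p|w^p-w'^p|.$$
This is a metric between equivalence classes.

**Proposition 2 (Prediction from the past).** *In a simple network,*
$$F_n=\mathbf 1_{n\in T}\,y_n+\sum_{\substack{\text{junctions }b<a<c\\ a+c-b=n}}\frac{y_ay_c}{y_b}+R_n(y),\tag{2}$$
*where $R_n$ is the sum of the Laurent monomials $y^{\mathbf q(p)}$ of the other paths of delay $n$. The Laurent polynomial $R_n$ depends only on $T\cap[0,n)$ and on the junctions of time smaller than $n$. Given these data and $(y_a)_{a<n}$, it can be evaluated with polynomially many arithmetic operations in $N$.*

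The proof is in Appendix B. Notice that $R_n$ can have exponentially many terms.

## 3. General conditions for the stable recovery

**Definition 2 (Separation).** A set $T$ is *separated* when all the coefficients of
$$\sum_{a\in T}z^a+\sum_{b<a<c\ \text{in }T}z^{a+c-b}$$
belong to $\{0,1\}$. A network is *separated* when it is simple and its set $T$ is separated.

This condition concerns one architecture at a time. It is checked with two shortest-path computations and an enumeration of triples.

**Theorem 1 (Sufficient condition of stable recovery).** *Let $G$ and $G'$ be separated networks in which every path has weight at least $\varepsilon>0$ in absolute value. Let $D$ and $H$ be the cost and depth of $G$, and put*
$$M=\sum_p|w^p|,\qquad C=\Big(\frac{10HM}{\varepsilon}\Big)^D.$$
*If $\delta+\eta\le\varepsilon\sigma_X/(10C)$, then the two architectures are equivalent and*
$$\Delta(G,G')\le\frac{4C}{\sigma_X}(\delta+\eta).$$

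Nothing is assumed about the size or depth of $G'$.

*Proof.* Put $\beta=10HM/\varepsilon\ge10$ and $\rho_i=\beta^i\xi/(HM)$, with $\xi$ as in (1). We prove the following by induction on $n$, where $i=|T\cap[0,n)|$:

- The two networks have the same arrival times and junctions before time $n$.
- We have $e^{-\rho_i}\le y'_a/y_a\le e^{\rho_i}$ for $a\in T\cap[0,n)$.

There is nothing to prove for $n=0$. Assume the claim for $n$. The signature $q$ of a path of $G$ satisfies $\|q\|_1\le2H$, and $2H\rho_i\le1$. Hence, when $q$ involves only times smaller than $n$,
$$|y'^q-y^q|\le4H\rho_i|y^q|.\tag{3}$$
By Proposition 2 the two networks have the same $R_n$. By (3),
$$|R_n(y)-R_n(y')|\le4HM\rho_i=4\beta^i\xi.$$
So the remaining terms of (2) for $G$ and for $G'$ differ by at most $5\beta^i\xi\le\varepsilon/2$.

By separation, only one remaining term is possible, and it is the same for both networks. It is the junction term of $(b,a,c)$ if $n=a+c-b$ for some $b<a<c$ in $T\cap[0,n)$, and the arrival term otherwise. When present, it has absolute value at least $\varepsilon$. It is therefore present in both networks or in neither.

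If $n\in T$, we get $|y'_n/y_n-1|\le5\beta^i\xi/\varepsilon\le1/2$. Therefore
$$|\log(y'_n/y_n)|\le10\beta^i\xi/\varepsilon=\rho_{i+1}.$$
This completes the induction.

Proposition 1 now gives the equivalence of the architectures. Summing (3) over the paths gives $\Delta\le4HM\rho_D=4C\xi$. ∎

Separation and the lower bound on the weights of $G'$ were only used to match the architectures. When these are known to be equivalent, the estimate holds for all simple networks.

**Theorem 2 (Reconstruction).** *From the kernel of a separated network, one can compute an equivalent network with a number of arithmetic operations and zero tests that is polynomial in $N$.*

*Proof.* For $n=0,\dots,N-1$, compute $F_n-R_n(y)$ from the data found so far, using Proposition 2. If it vanishes, record nothing. Otherwise, if $n=a+c-b$ for known arrival times $b<a<c$, record this triple as a junction. If there is no such triple, record $n\in T$ and $y_n=F_n-R_n(y)$.

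By separation and (2), every decision is correct. We conclude with Proposition 1. ∎

**Theorem 3 (Necessary condition of identifiability).** *If $T\subset[0,N/2)$ is not separated, there are two non-equivalent simple networks with arrival set $T$ and the same kernel.*

*Proof.* For $b<a<c$ in $T$, let $G_{b,a,c}$ be the chain $(z^b+z^a)(1+z^{c-b})$ in parallel with one unit tap for each other element of $T$. It is simple, its arrival set is $T$, and its only junction is $(b,a,c)$. Its kernel is $\sum_{m\in T}z^m+z^{a+c-b}$.

If two triples have the same time, their networks have the same kernel and different junctions. If $a+c-b\in T$, then $G_{b,a,c}$ has the same kernel as a single filter with support $T$, which has no junction. ∎

We now remove the structural assumptions on the second network. Recall that $T$ is a *Sidon set* when the sums of two of its elements, repetitions allowed, are distinct up to order.

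**Theorem 4 (Generic recovery among all networks).** *Let $G$ be simple, of cost $D$, with a Sidon set of arrival times. Assume the $y_a$ are algebraically independent over $\mathbb Q$, which holds for almost all weights.*

1. *Every network of cost at most $D$ with the same kernel is equivalent to $G$.*
2. *There is $\xi_0>0$ such that every network $G'$ of cost at most $D$ with $\delta+\eta\le\sigma_X\xi_0$ has an architecture equivalent to that of $G$. The estimate of Theorem 1 then holds with $\varepsilon=\min_p|w^p|$.*

*Conversely, if $T$ is not a Sidon set, Item 1 fails for the single filter with support $T$, on a non-empty open set of weights.*

The proof is in Appendix C.

## 4. Application to arbitrary graphs with short signals

A *$B_3$-set* is a set whose sums of three elements, repetitions allowed, are distinct up to order. Such a set is both Sidon and separated.

**Proposition 3 (Existence and abundance of good supports).** *Fix any graph of depth $H$ and cost $D$, with $E$ taps.*

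1. *If $N\ge8HD^3$, some choice of delays makes it simple with a $B_3$-set of arrival times.*
2. *If $N\ge HL$, independent uniform delays in $\{0,\dots,L-1\}$ have this property with probability at least $1-E^6/L$.*

*Proof.* Lemma 1 also holds for real delays. Rationally independent delays $\tilde d$ are injective on $\Lambda$. By Item 1 of that lemma, they give a simple architecture. Let $\tilde\tau$ be its arrival times.

For Item 1, choose a prime $\pi\in[D,2D]$. By Bose and Chowla [3], $[0,\pi^3)$ contains a $B_3$-set with $\pi$ elements. Let $\theta$ be an increasing map from the $D$ values of $\tilde\tau$ into this set. For a tap $e$ leaving $u$, put
$$d_e=\theta(\tilde\tau(e))-\theta(\tilde\tau(u)),$$
omitting the second term when $u=s$. A path with peaks $a_i$ and valleys $b_i$ for $\tilde d$ has
$$d(p)=\sum_i\theta(a_i)-\sum_i\theta(b_i)\ge\max_i\theta(a_i),$$
with equality when it has one peak. Hence $\tau=\theta\circ\tilde\tau$, and $0\le d(p)<8HD^3$.

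For Item 2, take $\tilde d$ so close to the drawn $d$ that its shortest paths through each element are also shortest for $d$. If the property fails, two different multisets of three $\tilde d$-basic paths have the same total delay for $d$. Cancel their common members. Represent each remaining path by a tap of its peak, and let $g$ represent the latest one for $\tilde d$. The other remaining paths avoid $g$.

We obtain a relation $t_1+t_2+t_3=t_4+t_5+t_6$ indexed by six taps $e_1=g,e_2,\dots,e_6$, where cancelled pairs are written as $g$ on both sides. Here $t_j=\tau(g)$ if $e_j=g$. Otherwise $t_j$ is the least delay of a path through $e_j$ that avoids $g$.

The tap $g$ occurs more often on the left than on the right, and $\tau(g)-d_g$ does not depend on $d_g$. Given the other delays, the relation therefore holds for at most one value of $d_g$. A union bound over the $E^6$ tuples concludes. ∎

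For example, take $H$ layers with $W$ channels in each hidden layer, all connections present, and $k$ taps per filter. The test of [13] requires $N\ge k^HW^{H-1}$, with the graph known. Suitable supports give Theorems 1, 2 and 4 as soon as $N\ge8k^3W^6H^4$, with the graph unknown.

The power $D^3$ is optimal for separation, since a separated set in $[0,N)$ satisfies $\binom D3\le2N$.

## 5. Conclusion

Separating $D$ arrival times, instead of all the paths, is enough to recover a sparse convolutional linear network together with its graph. For separated networks, this answers the question of [13] on node permutations. It also identifies the remaining symmetries. Transposition changes the signals at the hidden nodes, so their interpretation requires a prior choice of orientation for the blocks.

The results have limits. The supports must be scattered, and wrap-around is excluded. The constant $C$ is exponential in $D$, and we do not claim that it is optimal. The threshold $\xi_0$ of Theorem 4 is not explicit.

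## Appendix A. Proof of Proposition 1

We use three classical facts.

- Two 2-connected multigraphs with the same edges and the same cycles are related, up to renaming vertices, by *twists* [18]. A twist splits the edges into two parts that share exactly two vertices, and exchanges these vertices in one part.
- A graph with a prescribed binary cycle space, if one exists, is computable in polynomial time [2].
- An interval graph has a *perfect elimination ordering*, in which the later neighbours of each vertex form a clique. Such an ordering, and the maximal cliques, are computable in polynomial time [5].

*Invariance.* Each move induces an isomorphism of flow lattices that preserves the paths, their delays and their weights. By Lemma 1, Item 3, it preserves the basic paths. This proves the first assertion.

*Recovering the taps.* After merging, we may assume that every hidden node has at least two incoming and two outgoing taps. For a tap $e\in\Pi_b$, put
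$$Q_e=\{a>b:e\in J_a^b\}.$$
This is a clique of $\Gamma_b$. Pairwise intersecting intervals have a common tap, so every clique is contained in some $Q_e$.

Let $e$ precede another tap $e'$ in $\Pi_b$, and let $g\ne e$ be a tap with the same head as $e$. Then $a=\tau(g)>b$, and $B_a$ follows $B_b$ after $g$. So $a\in Q_e\setminus Q_{e'}$. Symmetrically, a second tap leaving the tail of $e'$ gives an element of $Q_{e'}\setminus Q_e$.

The taps are thus in bijection with the pairs $(b,Q)$, where $Q$ is a maximal clique of $\Gamma_b$. For $b=\max T$, this is the empty clique. The tap $(b,Q)$ lies on $B_a$ exactly when $a\ge b$ and $a\notin Q$. Hence $T$ and the junctions determine the vectors $B_a$. They therefore determine $\Lambda$, the set of paths and the delay of each path.

*Recovering the graph.* Add a return edge from $t$ to $s$. The resulting graph is 2-connected, because every tap lies on a cycle with this edge. Its cycles are determined by $\Lambda$ and the value of the flows. Two architectures with the same data thus differ by twists.

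Consider a twist at $u,v$, and its part that does not contain the return edge. Each tap of this part lies on a directed cycle through the return edge. That cycle crosses the part from $u$ to $v$ or from $v$ to $u$, and by acyclicity the direction is always the same. So the part is a block, and the twist is realized by a transposition.

After these transpositions, the two undirected graphs coincide. Transposing the whole network if necessary, the sources coincide too. The orientations then agree, since the paths are the same sets of taps.

*Delays and weights.* Suppose two systems of delays and weights agree on all paths. The difference of delays and the ratio of weights along a prefix depend only on its endpoint, as one sees by appending a fixed suffix. The two systems therefore differ by Move 2.

*Computation.* List the pairs $(b,Q)$ and the vectors $B_a$. Realize the binary cycle space spanned by the $B_a$, each completed with the return edge. Orient the $B_a$ starting from one end of that edge.

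Put $\tau(b,Q)=b$, and let $\tau(u)$ be the least time of a tap at the hidden node $u$. For a tap $e$ leaving $u$, set $d_e=\tau(e)-\tau(u)$ and $w_e=y_{\tau(e)}/y_{\tau(u)}$, omitting the terms in $u$ when $u=s$. Each path then has delay $\langle\mathbf q(p)\rangle$ and weight $y^{\mathbf q(p)}$. ∎

## Appendix B. Proof of Proposition 2

### B.1 A recursion for arbitrary networks

In this subsection the network need not be simple, and its weights are indeterminates. Put
$$\phi_q=\sum_{\mathbf q(p)=q}w^p,\qquad y_a=\phi_{[a]},\qquad\kappa_{e,a}=\frac1{y_a}\sum_{p\ni e,\ \mathbf q(p)=[a]}w^p .$$
The $y_a$ are algebraically independent, since they are homogeneous of independent degrees for the grading by signatures. We call $q$ *regular* when $\phi_q\in\{0,y^q\}$. In a simple network, every $q$ is regular.

We have $\kappa_{e,a}=0$ for $a<\tau(e)$, and $\kappa_{e,\tau(e)}\ne0$. By the definition of the signature,
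$$\sum_{e\in\Pi_b}\nu_e\kappa_{e,a}=\mathbf 1_{a=b}.\tag{4}$$
For $b\in T$ and a multiset $K$ of elements of $T\cap[b,\infty)$, define
$$\chi_b(K)=\sum_{e\in\Pi_b}\nu_e\kappa_{e,b}\prod_{c\in K}\frac{\kappa_{e,c}}{\kappa_{e,b}},\qquad q(b,K)=[b]+\sum_{c\in K}([c]-[b]).$$
Copies of $b$ in $K$ have no effect, and we discard them. By (4), $\chi_b(K)=0$ when one element remains. When at least two remain, we call $(b,K)$ a *cluster*. Its time $\langle q(b,K)\rangle$ exceeds all its elements.

**Lemma 3 (Recursion).** *If all signatures of time smaller than $n$ are regular, then*
$$F_n=\mathbf 1_{n\in T}\,y_n+\sum_{\text{clusters of time }n}\gamma_K\,\chi_b(K)\,y^{q(b,K)}+S_n.\tag{5}$$
*Here $\gamma_K=(-1)^{r-1}o(K)/(r(r-1))$, where $r=|K|$ and $o(K)$ is the number of distinct orderings of $K$. The term $S_n$ is a polynomial in the $y_a^{\pm1}$ with $a<n$ and the $\chi$ of clusters of time smaller than $n$. This polynomial has rational coefficients and depends only on $T\cap[0,n)$.*

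*Proof.* Put
$$F^e=\sum_{p\ni e}w^pz^{d(p)},\qquad\mu_a=\sum_{e\in\Pi_a}\nu_eF^e=\sum_qq_a\phi_qz^{\langle q\rangle}.$$
Then $F=\sum_a\mu_a$. The lowest term of $\mu_a$ is $y_az^a$. For $e\in\Pi_b$, the lowest term of $F^e$ is $\kappa_{e,b}y_bz^b$. Let $\hat F^e$ be $F^e$ divided by its lowest term.

Each $F^e$ is a sum over prefixes times a sum over suffixes, with an extra factor $w_ez^{d_e}$ for a tap. These sums telescope along a path, as in the factorization of a Markov chain:
$$\prod_{e\in p}(F^e)^{\nu_e}=w^pz^{d(p)}.$$
So $\sum_{e\in p}\nu_e\log\hat F^e=0$ as a formal series in $z$. Averaging over the paths of signature $[a]$, with weights $w^p/y_a$, gives
$$\sum_{b\le a}\ \sum_{e\in\Pi_b}\nu_e\kappa_{e,a}\log\hat F^e=0.\tag{6}$$

Let $\partial_e=w_e\,\partial/\partial w_e$ for a tap. For a node, let $\partial_e$ be the sum of these derivations over its incoming taps. Then $F^e=\partial_eF$ and $\partial_ey_c=\kappa_{e,c}y_c$. For regular $q$, it follows that $\partial_e\phi_q=\phi_q\sum_cq_c\kappa_{e,c}$. Hence
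$$Z^e:=F^e-\sum_c\kappa_{e,c}\mu_c=O(z^n).$$
Moreover $\sum_{e\in\Pi_a}\nu_eZ^e=0$, by (4).

Fix $a<n$ and work modulo $z^{n-a+1}$. In (6), the errors $Z^e$ with $b<a$ have no effect. Those with $b=a$ contribute $\sum_{e\in\Pi_a}\nu_eZ^e/(y_az^a)=0$. We may thus replace $\log\hat F^e$ by
$$\log\frac{\mu_b}{y_bz^b}+\log\Big(1+\sum_{c>b}\frac{\kappa_{e,c}\,\mu_c}{\kappa_{e,b}\,\mu_b}\Big).$$
Using (4) and expanding the second logarithm, we obtain
$$\log\frac{\mu_a}{y_az^a}\equiv\sum_{b\le a}\sum_{r\ge1}\frac{(-1)^r}{r}\sum_{c_1,\dots,c_r>b}\chi_b(a,c_1,\dots,c_r)\prod_{j=1}^r\frac{\mu_{c_j}}{\mu_b}\pmod{z^{n-a+1}}.\tag{7}$$

Only clusters contribute to (7). A cluster of time $m$ gives a term of order $m-a$, so only $m\le n$ matters. This term uses the coefficients of $\mu_c$ up to degree $c+n-m$, which is smaller than $n$. By induction on $n$, exponentiating (7) expresses the coefficient of $z^n$ in $\mu_a$ as a polynomial in the $y_c^{\pm1}$ with $c<n$ and the $\chi$ of clusters of time at most $n$.

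The clusters of time $n$ enter linearly. Summing over $a$, a cluster with $|K|=r$ occurs $o(K)$ times with $a=b$ and coefficient $(-1)^r/r$. It also occurs $o(K)$ times with $a>b$ and coefficient $(-1)^{r-1}/(r-1)$. These add up to $\gamma_K$. Finally, $\mu_n$ contributes $y_n$ when $n\in T$. ∎

### B.2 Simple networks

In a simple network, $\kappa_{e,c}=\mathbf 1_{e\in B_c}$. By Lemma 2,
$$\chi_b(K)=\sum_{e\in\Pi_b\setminus\bigcup_{c\in K}J^b_c}\nu_e=1-\#\{\text{connected components of }\Gamma_b[K]\},\tag{8}$$
where $\Gamma_b[K]$ is the induced subgraph.

For $|K|=2$, the product $\gamma_K\chi_b(K)$ is $1$ for a junction and $0$ otherwise. For $|K|\ge3$, the graph $\Gamma_b[K]$ is determined by junctions strictly earlier than the cluster. So (5) gives (2), with $R_n$ depending only on the announced data.

It remains to evaluate (7) efficiently at each step $m\le n$, with $m$ in place of $n$. The clusters of time $m$ made of two distinct elements are treated one by one. They are omitted when $m=n$, since they do not belong to $R_n$.

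Group the other terms according to $a$, $b$ and the largest element $k$ of $K$. All those of time at most $m$ have their elements in
$$U=\{k\}\cup\{c\in T:\ b<c<k,\ c+k-b<m\}.$$
We may sum over all $K$ with elements in $U$ that contain $k$, since the additional terms vanish modulo $z^{m-a+1}$.

Every pair in $U$ has time smaller than $m$, so the interval graph $\Gamma_b[U]$ is known. Take a perfect elimination ordering, and let $N_c$ be the set of later neighbours of $c$. Insert the vertices of $K$ from last to first. Each vertex either starts a new component or joins exactly one existing component. Therefore
$$\#\{\text{components of }\Gamma_b[K]\}=\sum_{c\in U}\big(\mathbf 1_{K\subset U\setminus N_c}-\mathbf 1_{K\subset U\setminus(N_c\cup\{c\})}\big).$$
By (8), $\mathbf 1_{k\in K}\,\chi_b(K)$ is thus a signed sum of at most $4|U|+2$ indicators $\mathbf 1_{K\subset S}$. Each indicator contributes
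$$-\mathbf 1_{a\in S\cup\{b\}}\,\log\Big(1+\sum_{c\in S}\frac{\mu_c}{\mu_b}\Big)$$
to (7), with its sign. Since $|T|\le N$, the whole computation consists of polynomially many operations on series truncated at order $N$. ∎

## Appendix C. Proof of Theorem 4

The competing network need not be simple. We use the notations of Section B.1.

The group $(\mathbb Q^*)^T$ acts on the field generated by the $w^f$, $f\in\Lambda$, through $w^f\mapsto\lambda^{\mathbf q(f)}w^f$. The elements $\phi_q$ and $y^q$ are eigenvectors with character $\lambda^q$, and the $\chi_b(K)$ are invariant. Notice also that $\phi_q\in\mathbb Q\,y^q$ implies that $q$ is regular, by comparing leading coefficients for a monomial order.

**Lemma 4 (First irregular time).** *In any network, the least time $n$ of an irregular signature, if there is one, has the form $a+c-b$ with $b<a\le c$ in $T$.*

*Proof.* Distinct clusters have distinct $q(b,K)$, and $\gamma_K\ne0$. Comparing eigencomponents in (5) shows, by induction on time, that $\chi_b(K)\in\mathbb Q$ for every cluster of time smaller than $n$. By (5) again, an irregular $q$ of time $n$ must be $q(b,K)$ for some cluster.

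If $|K|=2$, we are done. We assume $|K|\ge3$ and reach a contradiction by proving $\phi_q=y^q$. Since $\phi_q\ne0$, there are paths of signature $q$. Let $p$ be any of them. As $q_b\le-2$, it has at least two valleys of value $b$, and so it has $r\ge3$ peaks.

*Step 1: each valley $b_i$ of $p$ contains a node $v_i$ that lies on all the basic paths of delay $b_i$.*

Keep the part of $p$ from its $i$-th peak to the next one, and complete it by a shortest prefix and a shortest suffix. The resulting path $p'$ has signature $[a_i]-[b_i]+[a_{i+1}]$ and delay smaller than $n$. By regularity, $y_{a_i}y_{a_{i+1}}=y_{b_i}\phi_{\mathbf q(p')}$. Unique factorization gives polynomials with
$$y_{b_i}=UV,\qquad y_{a_i}=U'V,\qquad y_{a_{i+1}}=UV',\qquad\phi_{\mathbf q(p')}=U'V'.$$
The last product has degree at most one in each variable, so $U'$ and $V'$ have disjoint variables.

The tap of $p'$ entering the valley occurs in $y_{a_i}$. It does not occur in $y_{b_i}$, since its time exceeds $b_i$. So it is a variable of $U'$. Likewise, the tap leaving the valley is a variable of $V'$. Hence $p'$ enters some node $v_i$ of the valley by a variable of $U'$ and leaves it by a variable of $V'$.

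Give degree $1$ to the taps entering $v_i$, degree $-1$ to those leaving it, and degree $0$ to the others. The four products are homogeneous of degree zero, so their factors are homogeneous. The factor $U'$ has degree $1$, so $V$ has degree $-1$. Every monomial of $y_{b_i}=UV$ thus contains a tap leaving $v_i$.

*Step 2: $y^q\ge w^p$ for positive weights.*

Let $g_i$ and $h_i$ be the total weights of the shortest prefixes and of the shortest suffixes at $v_i$. Put $v_0=s$, $v_r=t$ and $g_0=h_r=1$. Step 1 gives $y_{b_i}=g_ih_i$.

Let $p_i$ be the part of $p$ from $v_{i-1}$ to $v_i$. Completing it by a shortest prefix and suffix gives a path whose only peak is $a_i$. So $y_{a_i}\ge g_{i-1}w^{p_i}h_i$. Multiplying these inequalities and dividing by the $y_{b_i}$ proves the claim.

*Step 3: $y^q$ is a polynomial of degree at most one in each variable.*

Two valleys of value $b$ give two nodes common to $p$ and to a basic path $B$ of delay $b$. These nodes cut both paths into three segments. Each segment of $p$ contains a tap of time larger than $b$, so it is strictly longer than the corresponding segment of $B$.

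Mixing the segments gives eight paths, which form a cube. The seven other than $p$ have delay smaller than $n$, so their signatures are regular.

An affine function on a cube that takes values in $\{0,1\}$ at seven vertices has at most one non-zero slope. Its eighth value is therefore in $\{0,1\}$ too. We apply this to the multiplicity of each irreducible polynomial in $y^{\mathbf q(\cdot)}$, and then to the degree in each variable.

*Conclusion.* By Step 3, each monomial of $y^q$ is its leading monomial for some generic linear form on the exponents. Leading terms are multiplicative. So this monomial has coefficient one, and its exponent is a flow of signature $q$. This flow is non-negative and has value one, so it is a path.

Conversely, put $w=1$ on $p$ and let the other weights tend to zero. Step 2 shows that $w^p$ is a monomial of $y^q$. As $p$ was arbitrary, $y^q=\phi_q$. ∎

**Proof of Item 1.** We allow $G'$ to have non-zero complex weights. By (2), $F_n$ is transcendental over $\mathbb Q(F_m:m<n)$ when $n\in T$, and belongs to this field otherwise. In particular, the coefficients of $F$ have transcendence degree $D$.

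They are also Laurent polynomials in the numbers $w'^f$, where $f$ runs over a basis of the flow lattice of $G'$. Hence $G'$ has cost exactly $D$, and these numbers are algebraically independent. We may therefore treat them as indeterminates.

If all signatures of $G'$ of time smaller than $n$ are regular, then $F_m-\mathbf 1_{m\in T'}\,y'_m$ is a Laurent polynomial in the earlier $y'_a$, for each $m<n$. It follows that
$$T'\cap[0,n)=T\cap[0,n),\qquad\mathbb Q(F_m:m<n)=\mathbb Q(y'_a:a<n).\tag{9}$$

Suppose $G'$ has a first irregular time $n$. By Lemma 4 and (9), $n+b=a+c$ with $b<a\le c$ in $T$. Since $T$ is a Sidon set, $n\notin T$. Thus
$$F_n=\sum_{\langle q\rangle=n}\phi'_q\in\mathbb Q(y').$$
This field is stable under the group action, so it contains each eigencomponent $\phi'_q$. Then $\phi'_q/y'^q$ is an invariant rational function of $y'$, hence a constant. Every $q$ of time $n$ is regular, a contradiction.

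So (9) holds for all $n$. This gives $T'=T$, and $G'$ is simple.

We finally compare the identities (2) for $G$ and $G'$, by induction on $n$. Suppose the junctions and the $y_a$ agree before $n$, so that the terms $R_n$ agree. If $n\in T$, no junction has time $n$, and $y_n=y'_n$. If $n\notin T$, the two sums over junctions are equal, and algebraic independence shows that the junctions coincide. Proposition 1 concludes.

**Proof of Item 2.** After merging, an architecture of cost at most $D$ has at most $D$ hidden nodes and $2D$ taps. Its path delays lie in $[0,N)$ and determine its delays up to shifts. There are thus finitely many equivalence classes of such architectures.

For each class, the kernels obtained with non-zero complex weights form a constructible set defined over $\mathbb Q$, of dimension at most $D$. The points of its closure that do not belong to it lie in a variety over $\mathbb Q$ of dimension smaller than $D$. That variety does not contain $F$.

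By Item 1, $F$ is therefore at positive distance from the kernels of every class other than that of $G$. For the class of $G$, we apply the remark following Theorem 1.

**Proof of the converse.** Suppose $b+n=a+c$ with $b<a\le c<n$ in $T$, and consider the single filter $\sum_{m\in T}y_mz^m$.

If $a<c$ and $y_ny_b\ne y_ay_c$, its four terms of delays $b,a,c,n$ can be written as
$$(y_bz^b+y_az^a)\Big(1+\frac{y_c}{y_b}z^{c-b}\Big)+\Big(y_n-\frac{y_ay_c}{y_b}\Big)z^n .$$
If $a=c$ and $y_a^2>4y_by_n$, its three terms of delays $b,a,n$ form a product of two real binomials.

In both cases we obtain a network with the same cost, the same kernel and one more path. The moves preserve the number of paths, so this network is not equivalent to the filter. ∎
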